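\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,vlined,algo2e]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Model Selection for Inverse Reinforcement Learning\\ in a New Environment}
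\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) rests on the hope that a reward remains useful after the environment changes. Structural risk minimization (SRM) has been proposed for choosing the reward model, but its guarantee concerns the training environment. This paper determines what model selection can achieve when the expert is observed in one randomly generated environment and the learner acts in a fresh one. Transfer needs no identifiability or coverage condition. The sample size is the effective number $N$ of independent sites that the expert visits. For every family of bounded reward models with a common normalization, we characterize, up to logarithmic factors, the regrets that one learner can attain simultaneously. For nested models, regrets $N^{-1/2}\le\epsilon_1\le\dots\le\epsilon_C$ are attainable if and only if the convex hull of each model $j$ has fat-shattering dimension at most $N\epsilon_1^2$ at scale $\epsilon_j$. The simplest model thus pays for the richest one, and no method satisfies an SRM oracle inequality, even with unlimited optimal demonstrations. The Rademacher penalty also fails for a single model: a Hilbert ball has rate $N^{-1/4}$. For entropy-regularized experts, in contrast, the smallest consistent model does satisfy an oracle inequality.
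\end{abstract}

\section{Introduction}
An agent that learns from demonstration can either copy the expert's actions or infer the expert's objective. Inverse reinforcement learning (IRL) takes the second route \cite{ng,abbeel}, mainly because an objective can be optimized again under new circumstances. A standard test of this ability generates a random world, collects demonstrations there, and evaluates the result in another world from the same generator \cite{levine}. The reward model is decisive in this test. A rich model can explain the expert through accidents of the training world, and more demonstrations in that world do not correct the error.

Existing theory gives transfer guarantees under other conditions. One environment cannot ensure transfer to arbitrary dynamics \cite{skalse}. Positive results use several sufficiently different environments \cite{cao,rolland,schlag,villin}, or a target that is close to, or covered by, the training environment \cite{schlag,zhao,villin}. Another line observes the expert in many independent decision problems. There the regret is controlled by the logarithm of the size of the reward class \cite{joshi}, its dimension \cite{fatemi} or its metric entropy \cite{dewa}. These results do not cover a single connected world in which the expert chooses where to go. Generalization from one large example has been studied in structured prediction \cite{london}. That work requires the predictor to be stable under local changes, and optimal policies need not be.

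Qu, He, Duan and Chen \cite{qu} posed the choice of reward model as a problem of structural risk minimization (SRM). They add a Rademacher penalty to a policy-gradient risk and state an oracle inequality, in which each candidate model pays only for its own complexity. Their risk is measured under the training dynamics. Oracle inequalities are known to fail in bandits \cite{lattimore,marinov}, in batch policy optimization \cite{lee} and in classification under distribution shift \cite{hanneke}. The causes there are exploration, coverage and shift. In the test described above, the two environments have the same law and both may be known exactly.

We ask whether the promise of SRM holds for the regret under the true reward in the new environment. The difficulty is that the expert does not sample its environment. It selects the most favorable parts, and their quality cannot be reproduced elsewhere. Our contributions are the following.
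\begin{itemize}
\item We prove that one random environment suffices for transfer, for an arbitrary generator with independent sites. The learning rule knows neither the generator nor the training dynamics.
\item We characterize the regret profiles that one learner can attain, for every normalized reward class and up to logarithmic factors (Theorem~\ref{thm:main}). This gives the minimax rate of each model and the whole frontier of each hierarchy. It rules out SRM oracle inequalities for every method. It also shows that a model is as hard as its convex hull, even for an exactly optimal expert.
\item We show that the smallest consistent model satisfies an oracle inequality when the expert is entropy-regularized and its policy is observed.
\end{itemize}

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:main} contains the results, Section~\ref{sec:ex} works out an elementary example, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

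\section{Preliminaries and Problem Formulation}\label{sec:pre}
Throughout, $c$ denotes a sufficiently large absolute constant that may change between statements. All selections are assumed measurable.

\subsection{IRL from One Random Environment}
Fix finite state and action sets $\St$ and $\mathcal A$, an initial distribution, a discount $\gamma\in[1/2,1)$ and a feature space $\Z$. An \emph{environment} is a finite tuple $x=(x_i)_{i\in I}$ of \emph{sites}. It determines transitions $P_x$ and features $\phi_x:\St\times\mathcal A\to\Z$. Site $i$ acts on a fixed set $\St_i\subseteq\St$: the transitions and features at $s$ depend only on the $x_i$ with $s\in\St_i$. These sets may overlap. A \emph{generator} draws the sites independently, from arbitrary laws.

For a function $f$ on $\Z$ and a stationary policy $\pi$, put
\[
J_x(\pi,f)=(1-\gamma)\,\E_{x,\pi}\sum_{t\ge0}\gamma^t f(\phi_x(s_t,a_t))
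\]
and $V_x(f)=\max_\pi J_x(\pi,f)$. A \emph{reward} is a function $f:\Z\to[0,1]$.

\begin{definition}[Exposure]
Let $T_i$ be the time of the first visit to $\St_i$. The exposure of $\pi$ to site $i$ is $h_i(x,\pi)=\E_{x,\pi}\gamma^{T_i}$. If site $i$ affects features only, we use the smaller quantity $h_i(x,\pi)=(1-\gamma)\sum_t\gamma^t\Pb_{x,\pi}(s_t\in\St_i)$. Write $\sigma_x(\pi)^2=\sum_i h_i(x,\pi)^2$.
\end{definition}

The number $1/\sigma^2$ counts the sites that a policy effectively uses. In a grid with independent random features in each cell, a policy that spreads its time evenly over $N$ cells has $\sigma^2=1/N$. The same holds for $N$ disconnected i.i.d.\ components with a uniform start, which is ordinary learning from $N$ independent problems.

\begin{definition}[Instance]
An $(N,L)$-instance consists of a generator, a reward $r$ and an expert $x\mapsto\pi_x$ with $J_x(\pi_x,r)=V_x(r)$, such that:\\
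(i) $\E\,\sigma_X(\pi_X)^2\le1/N$ for a generated environment $X$;\\
(ii) whenever each site is restricted to two values, at most $L$ distinct feature values can occur.
\end{definition}

If each state depends on at most $b$ sites, one may take $L=\min\{|\Z|,2^b|\St||\mathcal A|\}$. Only $\ln L$ enters the bounds. Since $L$ is an upper bound, we take $L\ge N+2$, with $N\ge3$ an integer.

Let $X$ and $X'$ be independent draws from the generator. A learner may use the generator, both environments and the entire policy $\pi_X$, which corresponds to unlimited demonstrations in $X$. It returns a policy $\hat\pi$, and its regret is
\[
\Reg(r)=\E\big[V_{X'}(r)-J_{X'}(\hat\pi,r)\big].
\]
Model selection asks for a smaller regret when the true reward is simpler. We express this by a \emph{profile} $\rho:\F\to[N^{-1/2},1]$ on the set $\F$ of all candidate rewards, and write $\rho_0=\inf\rho$. For nested models $\F_1\subseteq\dots\subseteq\F_C$, the natural profile assigns a target $\epsilon_j$ to the rewards that first appear in $\F_j$.

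\begin{problem}[Attainable Profiles]\label{prob}
For each class $\F$ and profile $\rho$, determine
\[
\mathcal E(\rho)=\inf_{\text{learners}}\ \sup\ \frac{\Reg(r)}{\rho(r)},
\]
where the supremum is over $(N,L)$-instances with $r\in\F$.
\end{problem}

Demonstrations do not determine the scale of a reward. We fix it by two reference outcomes, such as failure and success. Only the lower bounds use this assumption.

\begin{assumption}\label{ass}
There are $z_-,z_+\in\Z$ with $f(z_-)=0$ and $f(z_+)=1$ for every candidate reward $f$.
\end{assumption}

\subsection{Complexity of a Reward Model}
A class $\G$ \emph{$\tau$-shatters} $z_1,\dots,z_k$ if there is $t\in\mathbb R^k$ such that each $\varsigma\in\{\pm1\}^k$ admits $g\in\G$ with $\varsigma_i(g(z_i)-t_i)\ge\tau$ for all $i$. The largest such $k$ is $\fat_\tau(\G)$. Let $\mathcal N_L(\G,\varepsilon)$ be the largest sup-norm $\varepsilon$-covering number of $\G$ on a set of at most $L$ points, and put
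\[
H(\G,\varepsilon)=8+8\ln\big(2\mathcal N_L(\G,\varepsilon)\big).
\]
If $\G$ has values in $[0,B]$, then by \cite{alon} and \cite[Thm.~12.8]{ab},
\begin{equation}\label{eq:cover}
H(\G,4\tau)\le c\,(1+\fat_\tau(\G))\ln^2(2+LB/\tau).
\end{equation}

\subsection{Convex Distance}
For $\zeta\in\{0,1\}^I$ and nonempty $A\subseteq\{0,1\}^I$, let
\[
d(\zeta,A)=\max_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{\zeta'\in A}\sum_{i:\zeta_i\ne\zeta_i'}\alpha_i .
\]
For uniform $\zeta$ and $u>0$, Talagrand's inequality \cite{tal} states that
\begin{equation}\label{eq:tal}
\Pb(A)\,\Pb\big(d(\zeta,A)\ge u\big)\le e^{-u^2/4}.
\end{equation}

\section{Model Selection for IRL in a New Environment}\label{sec:main}
We first give a transfer rule and its guarantee, and then a lower bound for all learners. Together they solve Problem~\ref{prob}.

\subsection{A Transfer Rule Based on Exposure}
The first lemma says that the value of a widely spread policy in one environment can be matched in the other. It requires no stability of optimal policies.

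\begin{lemma}\label{lem:conc}
Let $\G$ have values in $[0,B]$ and let $\varepsilon>0$. There is a random variable $U\ge0$ with $\E U^2\le H(\G,\varepsilon)$ such that, for all $g\in\G$ and all $\pi$,
\[
J_X(\pi,g)\le V_{X'}(g)+2\varepsilon+B\,\sigma_X(\pi)\,U .
\]
\end{lemma}
\begin{proof}
Appendix~\ref{app:conc} contains the proof.
\end{proof}

Our rule also works with finitely many demonstrations. Let $\hat J(f)$ be the average normalized return of $M$ expert trajectories in $X$. Let $R\ge0$ be any penalty such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:samp}
|\hat J(f)-J_X(\pi_X,f)|\le R(f)\quad\text{for all }f\in\F .
\end{equation}
For $C$ models, \cite[Thm.~3.3]{mohri} permits $R=2\hat{\mathfrak R}_j+3\sqrt{\ln(4C/\delta)/(2M)}$ on $\F_j$. Here $\hat{\mathfrak R}_j$ is the empirical Rademacher complexity of the returns of $\F_j$. With unlimited demonstrations, $R=0$ and $\delta=0$.

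Algorithm~\ref{alg} is a weighted form of the apprenticeship game of Syed and Schapire \cite{syed}, played in the new environment. It is a convex program in the occupancy measure. For finite $\F$, its multipliers define a reward in $\conv\F$ for which $\hat\pi$ is optimal.

\begin{algorithm2e}
\caption{Transfer with a Regret Profile}\label{alg}
\KwIn{Features along the demonstrations; the class $\F$; the profile $\rho$; the environment $X'$.}
Form $\hat J$ and $R$ as in \eqref{eq:samp}\;
\Return $\displaystyle\hat\pi\in\arg\min_\pi\sup_{f\in\F}\frac{\hat J(f)-R(f)-J_{X'}(\pi,f)}{\rho(f)}$.
\end{algorithm2e}

The relevant complexity belongs to the profile as a whole:
\[
\G_\rho=\conv\{f/\rho(f):f\in\F\},\qquad d_\tau(\rho)=\fat_\tau(\G_\rho).
\]

\begin{theorem}[Upper Bound]\label{thm:up}
On every $(N,L)$-instance with $r\in\F$, and for every $\varepsilon>0$, Algorithm~\ref{alg} satisfies
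\[
\Reg(r)\le\rho(r)\bigg(2\varepsilon+\sqrt{\frac{H(\G_\rho,\varepsilon)}{N\rho_0^2}}\bigg)+2\,\E R(r)+\delta .
\]
\end{theorem}
\begin{proof}
The occupancy measures of $X'$ form a polytope, and $\G_\rho$ is convex with values in $[0,1/\rho_0]$. The minimax theorem and Lemma~\ref{lem:conc} give
\begin{align*}
D&:=\min_\pi\sup_{g\in\G_\rho}\big[J_X(\pi_X,g)-J_{X'}(\pi,g)\big]\\
&=\sup_{g\in\G_\rho}\big[J_X(\pi_X,g)-V_{X'}(g)\big]\le2\varepsilon+\frac{\sigma_X(\pi_X)U}{\rho_0}.
\end{align*}
On the event \eqref{eq:samp}, the minimum in Algorithm~\ref{alg} is at most $D$. Hence
\[
J_X(\pi_X,r)-J_{X'}(\hat\pi,r)\le2R(r)+\rho(r)D .
\]
Off that event the left side is at most $1$. Take expectations, using $\E J_X(\pi_X,r)=\E V_{X'}(r)$ and the Cauchy--Schwarz inequality for $\E[\sigma_X(\pi_X)U]$.
\end{proof}

For a suboptimal demonstrator, the same proof bounds the shortfall from the demonstrator's expected value.

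The sampling term $R(r)$ behaves as SRM predicts, since it involves only the model that contains $r$. The first term remains when $M=\infty$, and it involves all the models. We show next that this is unavoidable.

\subsection{A Lower Bound for Every Reward Class}\label{sec:low}
We use the following \emph{lottery generator}. It is specified by an integer $\kappa\le N$ and finitely many actions $a$. Each action has a finitely supported distribution $\nu_a$ on $\Z$ and a label $b(a)\in\{0,1\}^\kappa$.

The process starts at a root with feature $z_-$, and all other states are absorbing. There is one state for each of $z_\pm$ and for each feature in the supports of the $\nu_a$. There are also $\kappa$ groups of $n$ cells, where $n$ is the least odd integer with $n\ge N/\kappa$. The cells are the sites. Each receives the feature $z_+$ or $z_-$ by a fair coin.

With probability $1/2$, action $a$ leads from the root to a feature drawn from $\nu_a$. Otherwise a group $j$ is drawn uniformly. If $b_j(a)=1$, the process moves to a uniform cell of that group. If $b_j(a)=0$, it moves to $z_+$ or $z_-$ with equal probability. Experts use one fixed action outside the root.

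Every policy has $\sigma^2\le1/(4\kappa n)\le1/N$. Let $Y_j+1/2$ be the fraction of $z_+$ cells in group $j$ of $X$, and define $Y'_j$ likewise for $X'$. By Assumption~\ref{ass},
\begin{equation}\label{eq:val}
J_X(a,f)=\frac\gamma2\Big(\ip{\nu_a}{f}+\frac12+\frac1\kappa\sum_{j}b_j(a)Y_j\Big).
\end{equation}
The last sum is maximized by the label $b^*(X)$ with $b_j^*=\mathbf 1\{Y_j>0\}$. Each $Y_j$ is symmetric and nonzero, with $\E Y_j^2=1/(4n)$ and $\E Y_j^4\le3(\E Y_j^2)^2$. The Paley--Zygmund inequality gives $\Pb(|Y_j|\ge1/(4\sqrt n))\ge3/16$. As $n\le3N/\kappa$,
\begin{equation}\label{eq:anti}
\Pb(Y_j\ge\eta)\ge\tfrac3{32},\qquad\eta:=\tfrac17\sqrt{\kappa/N}.
\end{equation}

The aim is to force a dilemma. Repeating the expert's action in $X'$ is costly, because its label was lucky only in $X$. Any other action is costly for the rewards that remain plausible. The next lemma builds the required actions from any class. Its hypothesis concerns the convex hull, while its conclusion concerns rewards in $\F$ itself.

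\begin{lemma}\label{lem:geo}
Let $f_0$ be a reward, let $\tau\ge1$, and let $k$ be an integer with $c\ln^3N\le k\le\min\{N,d_\tau(\rho)\}$. Put $\ell=3\ln N$ and $\kappa=\lfloor2^{-14}k/\ell^2\rfloor$. There are finitely many actions $a$, with labels $b(a)\in\{0,1\}^\kappa$, distributions $\nu_a$ on a common set of $k$ features, and finitely supported distributions $Q_a$ on $\F$, such that:\\
(i) $\ip{\nu_a}{f_0}$ does not depend on $a$;\\
(ii) $\ip{\nu_a}{f}=\max_{a'}\ip{\nu_{a'}}{f}$ whenever $Q_a(f)>0$;\\
(iii) for all $a'\ne a$,
\[
\E_{f\sim Q_a}\big[\ip{\nu_a-\nu_{a'}}{f}/\rho(f)\big]\ge2^{-21}\tau/\ell^4;
\]
(iv) one distribution $\bar Q$ lies in $\conv\{Q_a:b(a)=b\}$ for every $b\in\{0,1\}^\kappa$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:geo} contains the proof.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:low}
Let $f_0$, $\tau$ and $k$ be as in Lemma~\ref{lem:geo}, and let $\F\cup\{f_0\}$ satisfy Assumption~\ref{ass}. There is one generator on which every learner has, on some $(N,k+2)$-instance, either
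\[
\Reg(f_0)\ge\frac{\sqrt{k/N}}{c\ln N}
\qquad\text{or}\qquad
\Reg(f)\ge\frac{\tau\rho(f)}{c\ln^4N}
\]
for a reward $f\in\F$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:low} contains the proof.
\end{proof}

\subsection{The Attainable Regret Profiles}
We can now answer Problem~\ref{prob}.

\begin{theorem}[Characterization]\label{thm:main}
Under Assumption~\ref{ass}, every class $\F$ and every profile $\rho$ satisfy
\[
\frac{\Lambda(\rho)}{c\ln^4N}\le\max\{1,\mathcal E(\rho)\}\le c\ln L\cdot\Lambda(\rho),
\]
where
\[
\Lambda(\rho)=\inf_{\tau\ge1}\bigg\{\tau+\sqrt{\frac{d_\tau(\rho)}{N\rho_0^2}}\bigg\}.
\]
Algorithm~\ref{alg} achieves the upper bound.
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold.\\
(i) One model: the larger of $N^{-1/2}$ and the minimax regret over $\F$ equals, within the factors of Theorem~\ref{thm:main},
\begin{equation}\label{eq:rate}
\inf_{\epsilon\ge N^{-1/2}}\Big\{\epsilon+\sqrt{\fat_\epsilon(\conv\F)/N}\Big\}.
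\end{equation}
(ii) Nested models: let $\F_1\subseteq\dots\subseteq\F_C$ be nonempty and let $N^{-1/2}\le\epsilon_1\le\dots\le\epsilon_C\le1$. If
\begin{equation}\label{eq:front}
\fat_{\epsilon_j}(\conv\F_j)\le N\epsilon_1^2\quad\text{for all }j,
\end{equation}
then one learner has regret at most $c\,\epsilon_j\ln^{3/2}L$ on $\F_j$ for all $j$. Conversely, if one learner has regret at most $\epsilon_j$ on $\F_j$ for all $j$, then
\[
\fat_{c\epsilon_j\ln^4N}(\conv\F_j)\le cN\epsilon_1^2\ln^3N\quad\text{for all }j .
\]
\end{corollary}
\begin{proof}
Appendix~\ref{app:main} proves both the theorem and the corollary.
\end{proof}

A learner that is told the right model needs only $N\epsilon_j^2$ on the right of \eqref{eq:front}. Replacing $\epsilon_j$ by $\epsilon_1$ is the price of model selection. Every dimension resolved in a rich model is charged to the simplest model as well.

\begin{remark}
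These results do not contradict the bound stated in \cite{qu}, which concerns a gradient risk under fixed dynamics. They show that no choice of risk, penalty or validation scheme extends such a bound to the regret in a new environment.
\end{remark}

\subsection{Entropy-Regularized Case}
The obstruction arises because an optimal action reveals only inequalities between values. A regularized expert \cite{ziebart} reveals equalities. Fix $\beta>0$ and let $J^\beta_x(\pi,f)$ be the value obtained by adding $-\beta\ln\pi(a_t|s_t)$ to each reward. Let $\pi^\beta_{x,f}$ be the policy given by the soft Bellman equation, which maximizes $J_x^\beta(\cdot,f)$.

\begin{theorem}[Oracle Inequality]\label{thm:soft}
Let the models be nested and let $r\in\F_j$. Among the rewards with $\pi^\beta_{X,f}=\pi^\beta_{X,r}$, choose $\hat r$ in a model of least index. Put $\pi'=\pi^\beta_{X',r}$ and $\hat\pi=\pi^\beta_{X',\hat r}$. If $\E\,\sigma_{X'}(\pi')^2$ and $\E\,\sigma_{X'}(\hat\pi)^2$ are at most $1/N$, then for all $\varepsilon>0$,
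\[
\E\big[J^\beta_{X'}(\pi',r)-J^\beta_{X'}(\hat\pi,r)\big]\le4\varepsilon+6\sqrt{H(\F_j,\varepsilon)/N}.
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:soft} contains the proof.
\end{proof}

Neither the convex hull nor the larger models appear here. The theorem uses the exact policy, which is the same information that the learner has in Theorem~\ref{thm:low}.

\subsection{Common Reward Models}
Table~\ref{tab} evaluates \eqref{eq:rate} when $L$ is polynomial in $N$ and $q\le N$. In each case $z_\pm$ are appended to the feature space.

\begin{table}[h]
\centering
\caption{Rates up to logarithmic factors}\label{tab}
\begin{tabular}{lll}
\toprule
Model & Rademacher & Minimax regret\\
\midrule
$q$ free values & $\sqrt{q/N}$ & $\sqrt{q/N}$\\
Simplex weights & $N^{-1/2}$ & $\min\{\sqrt{q/N},N^{-1/4}\}$\\
One of $q$ features & $N^{-1/2}$ & $\min\{\sqrt{q/N},N^{-1/4}\}$\\
Hilbert ball & $N^{-1/2}$ & $N^{-1/4}$\\
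H\"older ball & $N^{-1/\max\{2,p\}}$ & $N^{-1/(2+p)}$\\
\bottomrule
\end{tabular}
\end{table}

The first row is the class of all rewards on $q$ feature values, with $\fat_\epsilon=q$. The Hilbert ball consists of the rewards $(1+\ip wz)/2$ with $\|w\|,\|z\|\le1$ in infinite dimension, and has $\fat_\epsilon\asymp\epsilon^{-2}$. A H\"older ball on a cube has $\fat_\epsilon\asymp\epsilon^{-p}$, where $p$ is the dimension divided by the smoothness.

The third row is the class of coordinate functions on $\{0,1\}^q$. The second row is its convex hull, which is the weight constraint used in \cite{qu}. This hull has $\fat_\epsilon\le\min\{q,2\epsilon^{-2}\ln q\}$, by its dimension and its Rademacher complexity. Conversely, let $k\le q/2$ be a power of two. Choose $k$ points on which $2k$ coordinates equal $(1\pm w)/2$, with $w$ ranging over the rows of a Hadamard matrix. Every sign vector divided by $\sqrt k$ is a combination of these rows with $\ell_1$ weight at most one. So the hull shatters the $k$ points at scale $1/(2\sqrt k)$.

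Thus choosing among $q$ fixed rewards costs polynomially in $q$, whereas independent decision problems cost only $\ln q$ \cite{joshi}.

For a hierarchy, take two nested H\"older balls with $p_1<p_2$. By \eqref{eq:front}, a learner with the minimax exponent on the first has best possible exponent $p_1/(p_2(2+p_1))$ on the second. This is strictly below $1/(2+p_2)$. A learner with regret $O(N^{-1/2})$ on even one fixed reward has no polynomial rate on a H\"older ball containing it.

\section{An Explicit Example}\label{sec:ex}
The experts in Theorem~\ref{thm:low} choose among tied actions. The following example shows that the failure of SRM does not depend on ties. Let $\Z=\{0,1\}^q\cup\{z_\pm\}$ with $q\le N$. On $\{0,1\}^q$ set $f_0=0$ and $f_j(z)=z_j$.

\begin{proposition}\label{prop}
There is a generator on which every policy has $\sigma^2\le1/N$, each of $f_0,\dots,f_q$ has a unique optimal decision, and every learner satisfies
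\[
\Reg(f_0)\ge\frac{\sqrt{q/N}}{1200}\quad\text{or}\quad\max_{1\le j\le q}\Reg(f_j)\ge\frac1{350}.
\]
\end{proposition}
\begin{proof}
Use the lottery generator with $\kappa=q$ and one action for each $b\in\{0,1\}^q$. Its label is $b$, and $\nu_b$ is the point mass at $b$. By \eqref{eq:val}, the unique optimum for $f_0$ is $b^*(X)$. For $f_j$ it is $b^*(X)$ with coordinate $j$ set to $1$.

Let $\hat b$ be the learner's action after it observes $b^*(X)$. The event $E_j=\{Y_j>0,\ Y'_j\le-\eta\}$ has probability at least $3/64$ by \eqref{eq:anti}. On $E_j$ the experts for $f_0$ and $f_j$ agree in $X$. Comparing $\hat b$ with $b^*(X')$ for $f_0$, and flipping coordinate $j$ for $f_j$, gives
\begin{align*}
\Reg(f_0)&\ge\frac{\gamma\eta}{2q}\sum_j\Pb(E_j,\hat b_j=1),\\
\Reg(f_j)&\ge\frac\gamma4\,\Pb(E_j,\hat b_j=0).
\end{align*}
Hence $28\sqrt{N/q}\,\Reg(f_0)+8\max_{j\ge1}\Reg(f_j)\ge3/64$. One of the two terms is at least $3/128$.
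\end{proof}

Take $\F_1=\{f_0\}$, $\F_2=\{f_0,\dots,f_q\}$ and $q\approx\sqrt N$. A learner that is told the model has regret $0$ on $\F_1$. On $\F_2$ it has regret $O(N^{-1/4}\sqrt{\ln N})$, by Theorem~\ref{thm:up} and the bound $\mathcal N_L(\conv\F_2,\varepsilon)\le(3/\varepsilon)^{q+1}$. A Rademacher oracle inequality would promise $O(\sqrt{\ln N/N})$ on both. In fact, regret $o(N^{-1/4})$ on $\F_1$ forces constant regret on $\F_2$.

\begin{remark}
Two actions and $O(N)$ states already give a polynomial gap. Start uniformly in one of $q$ roots, and let root $j$ choose only the bit $b_j$. Half of the time, play the lottery of group $j$ with that bit. Otherwise move to a feature $w_j$ if $b_j=1$ and to $z_-$ if $b_j=0$. Let $f_0(w_i)=0$ and $f_j(w_i)=\mathbf 1\{i=j\}$. Then \eqref{eq:val} holds for $f_j$ with $b_j/q$ as its first term, and the proof above gives Proposition~\ref{prop} with $1/(350q)$ in place of $1/350$. For $q\approx N^{1/5}$, regret $o(N^{-2/5})$ on $\F_1$ forces regret of order $N^{-1/5}$ on $\F_2$, whose own rate is $O(N^{-2/5}\sqrt{\ln N})$.
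\end{remark}

\section{Conclusion}\label{sec:con}
We characterized the regrets that IRL can attain across reward models when it transfers from one random environment to another. The relevant complexity is the fat-shattering dimension of a weighted convex hull of all the models. For optimal experts this cost is shared among the models, so an SRM oracle inequality is impossible. For regularized experts the simplest consistent model is adaptive. The characterization is for the worst generator and leaves logarithmic gaps. The frontier for several training environments, and Theorem~\ref{thm:soft} with finitely many demonstrations, remain open.

\appendices

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
The use of \eqref{eq:tal} below follows Talagrand's treatment of random optimization problems \cite{tal}.

\emph{Step 1: changing sites.} For environments $x,y$ and a function $g$ with values in $[0,B]$, we claim that
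\begin{equation}\label{eq:pert}
J_x(\pi,g)-J_y(\pi,g)\le B\sum_{i:x_i\ne y_i}h_i(x,\pi).
\end{equation}
Let $T$ be the minimum of $T_i$ over the changed sites that affect transitions. Couple the two runs of $\pi$ so that they agree up to time $T$. The times $t\ge T$ contribute at most $B\gamma^T$ to the difference, and $\gamma^T$ is at most the sum of $\gamma^{T_i}$ over those sites. At a time $t<T$ the features agree unless $s_t\in\St_i$ for a changed site that affects features only. Taking expectations proves \eqref{eq:pert}.

\emph{Step 2: fixing the features.} Draw independent environments $X^0,X^1$ and a uniform $\zeta\in\{0,1\}^I$. Put $x(\zeta)=(X_i^{\zeta_i})_i$. Then $(x(\zeta),x(\mathbf 1-\zeta))$ has the law of $(X,X')$, and we identify the two pairs. Condition on $X^0,X^1$. At most $L$ features can now occur. Fix an $\varepsilon$-cover of $\G$ on these features, with values in $[0,B]$ and at most $\mathcal N=\mathcal N_L(\G,\varepsilon)$ elements.

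\emph{Step 3: concentration.} Fix a cover element $g$ and $u>0$. Let $\mu$ be the least number for which $A=\{\zeta:V_{x(\zeta)}(g)\le\mu\}$ has probability at least $e^{-u^2/8}$. Since $\mathbf 1-\zeta$ is also uniform, $\Pb(V_{X'}(g)<\mu)\le e^{-u^2/8}$. By \eqref{eq:tal}, $\Pb(d(\zeta,A)>u)\le e^{-u^2/8}$.

Suppose that neither event occurs. For any $\pi$, the definition of $d$ gives $\zeta'\in A$ with
\[
\sum_{i:\zeta_i\ne\zeta'_i}h_i(X,\pi)\le u\,\sigma_X(\pi).
\]
Then \eqref{eq:pert} with $y=x(\zeta')$ yields
\begin{equation}\label{eq:one}
J_X(\pi,g)\le V_{X'}(g)+Bu\,\sigma_X(\pi).
\end{equation}
Let $U$ be the least $u\ge0$ for which \eqref{eq:one} holds for all cover elements and all $\pi$. We have shown that $\Pb(U>u)\le2\mathcal Ne^{-u^2/8}$. Therefore
\[
\E U^2\le\int_0^\infty\min\{1,2\mathcal Ne^{-v/8}\}\,dv=H(\G,\varepsilon).
\]
Passing from the cover to $\G$ costs $2\varepsilon$.

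\section{Proof of Lemma~\ref{lem:geo}}\label{app:geo}
We obtain the actions by projecting Gaussian vectors onto a polytope, a device used by Rothvoss in discrepancy theory \cite{roth}. We need two further results.

\emph{Gaussian concentration} \cite{blm}. A $\Theta$-Lipschitz function $F$ of a standard Gaussian vector has variance at most $\Theta^2$, and $\Pb(F-\E F>y)\le e^{-y^2/(2\Theta^2)}$ for $y>0$.

\emph{Tverberg's theorem} \cite{tver}. Any family of at least $(r-1)(d+1)+1$ points in $\mathbb R^d$ can be partitioned into $r$ parts whose convex hulls have a common point.

The hypothesis on $k$ ensures that $\kappa\ge\ell$, that $\kappa\ge2^{-15}k/\ell^2$, and that $N$, $k$ and $\ell$ exceed any fixed constant. Choose $k$ features that $\G_\rho$ $\tau$-shatters, with witness $t$. Identify functions with their vectors of values on these features. Write $g_f=f/\rho(f)\in[0,\sqrt N]^k$. Unmarked norms are Euclidean.

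\emph{Step 1: a small subclass.} The convex hull of the $2^k$ shattering functions contains the cube $t+[-\tau,\tau]^k$, since its support function is at least $\ip ut+\tau\|u\|_1$ in every direction $u$.

Split the coordinates into $m=\lceil k/\kappa\rceil\le\min\{k,2^{16}\ell^2\}$ blocks of size at most $\kappa$. Consider the points $t+\tau w$, where $w$ is a sign vector on one block and zero elsewhere. There are at most $m2^\kappa$ of them. By Carath\'eodory's theorem, each is a convex combination of $k+1$ vectors $g_f$. The rewards used form a set $\F^\circ\subseteq\F$ with
\[
|\F^\circ|\le(k+1)m2^\kappa\le2^{2\kappa},
\]
because $N(N+1)\le2^\ell\le2^\kappa$.

Let $W$ be the orthogonal complement of $\mathbf 1$, $t$ and $f_0$ in $\mathbb R^k$, and put
\[
\K=\{u\in W:\ip u{g_f}\le1\text{ for all }f\in\F^\circ\}.
\]
For $u\in W$, its heaviest block gives $\max_{f\in\F^\circ}\ip u{g_f}\ge\tau\|u\|_1/m$. Also $\|g_f\|\le\sqrt{Nk}$. So $\K$ is a polytope with
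\begin{equation}\label{eq:radii}
\Big\{u\in W:\|u\|\le\tfrac1{\sqrt{Nk}}\Big\}\subseteq\K\subseteq\Big\{u:\|u\|_1\le\tfrac m\tau\Big\}.
\end{equation}

\emph{Step 2: choosing a scale.} Let $\xi$ be a standard Gaussian vector in $W$. For $s>0$, let $u$ be the point of $\K$ nearest to $s\xi$. Put $v=s\xi-u$ and $\lambda=\ip uv$. Since $0\in\K$, we have $\lambda\ge0$ and $\|u\|,\|v\|\le s\|\xi\|$. Define
\[
\psi(s)=s^{-2}\,\E\|v\|^2=\E\operatorname{dist}(\xi,\K/s)^2 .
\]
The squared distance to $\K$ has gradient $2v$ at $s\xi$, so $s\psi'(s)=2\,\E\lambda/s^2$.

At $s_0=1/(k\sqrt N)$, the set $\K/s_0$ contains the ball of radius $\sqrt k\ge\E\|\xi\|$ in $W$. Hence $\psi(s_0)\le\operatorname{Var}\|\xi\|\le1$. At $s_1=m$, the set $\K/s_1$ lies in the unit ball. Hence
\[
\psi(s_1)\ge\E\|\xi\|^2-2\E\|\xi\|\ge k-3-2\sqrt k\ge k/2+1 .
\]
Moreover $\ln(s_1/s_0)\le\ell$. The mean value theorem in the variable $\ln s$ gives a scale $s$, fixed from now on, with
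\begin{equation}\label{eq:lam}
\E\lambda\ge s^2k/(4\ell).
\end{equation}
By \eqref{eq:radii}, $\lambda\le\ip u{s\xi}\le sm\|\xi\|_\infty/\tau$. Also $\E\|\xi\|_\infty\le\sqrt{2\ln(2k)}\le\sqrt\ell$. Comparing with \eqref{eq:lam},
\begin{equation}\label{eq:sk}
sk\le4m\ell^{3/2}/\tau .
\end{equation}

\emph{Step 3: many separated points.} Put $\bar u=\E u$, $\Gamma=\ip{u-\bar u}v$ and
\[
\Xi=\Gamma-\frac\lambda2-\frac{s\sqrt k}{16\ell}\|v\| .
\]
Since $\E v=-\bar u$, we have $\E\Gamma=\E\lambda+\|\bar u\|^2\ge\E\lambda$. Together with $\E\|v\|\le s\sqrt k$ and \eqref{eq:lam}, this gives $\E\,\Xi\ge s^2k/(16\ell)$. On the other hand,
\[
\Xi\le\Gamma\le s^2(\|\xi\|+\sqrt k)\|\xi\|,
\]
so the positive part satisfies $\E(\Xi^+)^2\le8s^4k^2$. The Cauchy--Schwarz inequality gives $\Pb(\Xi>0)\ge2^{-11}\ell^{-2}$.

Projection onto $\K$ is $1$-Lipschitz. So for fixed $w\ne0$ and $y>0$,
\begin{equation}\label{eq:gauss}
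\Pb\big(\ip{u-\bar u}w>y\big)\le\exp\big(-y^2/(2s^2\|w\|^2)\big).
\end{equation}
In particular, $\|u-\bar u\|_\infty\le2s\sqrt\ell$ except with probability $2ke^{-2\ell}\le2N^{-5}$. Thus the event
\[
G=\{\Xi>0,\ \|u-\bar u\|_\infty\le2s\sqrt\ell\}
\]
has probability at least $2^{-12}\ell^{-2}$. On $G$ we have $\Gamma>0$, so $v\ne0$.

Draw $2^{3\kappa}$ independent samples conditioned on $G$, and index them by $a$. For $a'\ne a$, condition on sample $a$ and apply \eqref{eq:gauss} with $w=v_a$ and $y=\Gamma_a/2\ge s\sqrt k\|v_a\|/(32\ell)$. The exponent is at least $2^{-11}k/\ell^2\ge8\kappa$, so
\[
\Pb\big(\ip{u_{a'}-\bar u}{v_a}>\Gamma_a/2\big)\le2^{12}\ell^2e^{-8\kappa}.
\]
There are at most $2^{6\kappa}$ ordered pairs, and $2^{6\kappa+12}\ell^2e^{-8\kappa}<1$. We can therefore fix samples such that, for all $a'\ne a$,
\begin{equation}\label{eq:sep}
\ip{u_a-u_{a'}}{v_a}\ge\Gamma_a/2\ge\lambda_a/4 .
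\end{equation}

\emph{Step 4: actions and rewards.} The nonzero vector $v_a$ lies in the normal cone of $\K$ at $u_a$ within $W$. So it is a positive multiple of the projection onto $W$ of $\E_{f\sim Q_a}g_f$, for some distribution $Q_a$ on $\{f\in\F^\circ:\ip{u_a}{g_f}=1\}$. Taking the inner product with $u_a$ shows that the multiple is $\lambda_a$. Dividing \eqref{eq:sep} by it gives
\begin{equation}\label{eq:gap}
\E_{f\sim Q_a}\ip{u_a-u_{a'}}{g_f}\ge1/4 .
\end{equation}
Set
\[
\nu_a=\frac{\mathbf 1}k+\theta(u_a-\bar u),\qquad\theta=\frac1{2sk\sqrt\ell}.
\]
This is a probability vector, by the definition of $G$ and because $W\perp\mathbf 1$. Property (i) holds because $W\perp f_0$. Property (ii) holds because $\ip{u_a}{g_f}=1\ge\ip{u_{a'}}{g_f}$ on the support of $Q_a$. By \eqref{eq:sk}, $\theta\ge\tau/(8m\ell^2)\ge2^{-19}\tau/\ell^4$, so \eqref{eq:gap} gives (iii).

\emph{Step 5: labels.} The points $Q_a$ lie in an affine space of dimension $|\F^\circ|-1$. Their number is $2^{3\kappa}\ge(2^\kappa-1)|\F^\circ|+1$. Tverberg's theorem splits them into $2^\kappa$ parts whose convex hulls share a point $\bar Q$. Labeling the parts by $\{0,1\}^\kappa$ gives (iv).

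\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Use the lottery generator with the actions of Lemma~\ref{lem:geo}. It has at most $k+2$ features. By (iv), there are weights $\alpha_a\ge0$ with $\bar Q=\sum_{a:b(a)=b}\alpha_aQ_a$ for every label $b$.

Before the environments are drawn, choose an expert at random as follows. Draw $f\sim\bar Q$. For each label $b$, draw an action $a_b$ with that label, giving $a$ the probability $\alpha_aQ_a(f)/\bar Q(f)$. In environment $x$, the expert plays $a_{b^*(x)}$. By (i) and (ii), this action maximizes each term of \eqref{eq:val}, both for $f_0$ and for $f$. So the same expert defines a valid instance for each of the two rewards.

Let $a=a_{b^*(X)}$ be the demonstrated action, and let $\hat a$ be the action drawn by the learner's policy at the root of $X'$. The learner has the same input in both instances. For each fixed $b$, the pair $(f,a_b)$ is independent of $(X,X')$, and $f$ given $a_b$ has law $Q_{a_b}$. Hence $f$ given $(X,X',a,\hat a)$ has law $Q_a$.

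\emph{Case 1: $\Pb(\hat a\ne a)\ge1/2$.} The action $a_{b^*(X')}$ has the best label in $X'$. By (ii), its first term in \eqref{eq:val} equals $\ip{\nu_a}f$. Therefore
\[
V_{X'}(f)-J_{X'}(\hat a,f)\ge\tfrac\gamma2\ip{\nu_a-\nu_{\hat a}}f .
\]
Divide by $\rho(f)$ and use (iii). The average of $\Reg(f)/\rho(f)$ over the random instance is at least $2^{-24}\tau/\ell^4$. Some instance attains this value.

\emph{Case 2: $\Pb(\hat a=a)>1/2$.} On the event $\hat a=a$, property (i) gives
\[
V_{X'}(f_0)-J_{X'}(\hat a,f_0)=\frac\gamma{2\kappa}\sum_j\big((Y'_j)^+-b^*_j(X)Y'_j\big).
\]
Given $X$, the summands are independent, and each is the positive or the negative part of $Y'_j$. By \eqref{eq:anti}, each is at least $\eta$ with probability at least $3/32$. Since $\kappa$ is large, Chebyshev's inequality shows that at least $\kappa/20$ of them are that large with probability at least $3/4$.

This event and $\{\hat a=a\}$ hold together with probability at least $1/4$, and the loss is always nonnegative. So the average of $\Reg(f_0)$ is at least $\gamma\eta/160\ge\sqrt{k/N}/(c\ln N)$. Again some instance attains it.

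\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}
\emph{Upper bound.} Apply Theorem~\ref{thm:up} with $R=0$, $\delta=0$ and $\varepsilon=4\tau$. Then use \eqref{eq:cover} with $B=\sqrt N$, together with $N\rho_0^2\ge1$ and $N\le L$.

\emph{Lower bound.} Suppose that a learner has $\Reg(r)\le K\rho(r)$ on all instances, with $K\ge1$. Choose $f_0\in\F$ with $\rho(f_0)\le2\rho_0$. Put $\tau=c_1K\ln^4N$ for a large constant $c_1$, and $k=\min\{N,d_\tau(\rho)\}$.

The second alternative of Theorem~\ref{thm:low} is then impossible. So either $k<c\ln^3N$, or $\sqrt{k/N}\le2cK\rho_0\ln N$. As $N\rho_0^2\ge1$, both cases give
\begin{equation}\label{eq:k}
k\le c_2K^2N\rho_0^2\ln^3N,
\end{equation}
where $c_2$ does not depend on $c_1$.

If $k=N$, then \eqref{eq:k} gives $1/\rho_0\le\tau$ for large $c_1$. Since $\G_\rho$ has values in $[0,1/\rho_0]$, this forces $d_\tau(\rho)=0$, a contradiction. Thus $k=d_\tau(\rho)$, and
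\[
\Lambda(\rho)\le\tau+K\sqrt{c_2\ln^3N}\le cK\ln^4N .
\]

\emph{Part (i).} Take the constant profile $\rho=N^{-1/2}$ and substitute $\epsilon=\tau N^{-1/2}$.

\emph{Part (ii), necessity.} Apply Theorem~\ref{thm:low} to $\F_j$ with the constant profile $\epsilon_j$, a reward $f_0\in\F_1$ and $\tau=c_1\ln^4N$. Here $d_\tau=\fat_{\tau\epsilon_j}(\conv\F_j)$. The argument above gives \eqref{eq:k} with $K=1$ and with $\epsilon_1$ in place of $\rho_0$. It again excludes $k=N$, because $1/\epsilon_j\le1/\epsilon_1$.

\emph{Part (ii), sufficiency.} Among the indices with the same value of $\lceil\log_2\epsilon_j\rceil$, keep only the largest. This leaves $C'\le c\ln N$ models. Let $\rho(f)=\epsilon_j$ for the least kept $j$ with $f\in\F_j$. Then $\rho\le2\epsilon_j$ on every $\F_j$, and $\rho_0\ge\epsilon_1$.

Each element of $\G_\rho$ is a convex combination $\sum_j\lambda_jg_j$ over the kept indices, with $g_j\in\epsilon_j^{-1}\conv\F_j$. Rounding each $\lambda_j$ down to a multiple of $1/(C'\sqrt N)$ changes it by at most $1$. Replacing each $g_j$ by an element of a $4$-cover changes it by at most $4$. So \eqref{eq:cover} and \eqref{eq:front} give
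\[
H(\G_\rho,5)\le cC'N\epsilon_1^2\ln^2L\le cN\epsilon_1^2\ln^3L .
\]
Theorem~\ref{thm:up} with $\varepsilon=5$ completes the proof.

\section{Proof of Theorem~\ref{thm:soft}}\label{app:soft}
The true reward is consistent and the models are nested, so $\hat r\in\F_j$. Put $\Delta=r-\hat r$. With $\Phi_f$ the soft value function in $X$, the soft Bellman equation reads
\[
f(\phi_X(s,a))=\beta\ln\pi^\beta_{X,f}(a|s)+\Phi_f(s)-\gamma(P_X\Phi_f)(s,a).
\]
Subtracting the equations for $r$ and $\hat r$ shows, as in \cite{cao}, that $\Delta\circ\phi_X=\Phi-\gamma P_X\Phi$ for some $\Phi$. The discounted sum of this function telescopes, so $J_X(\pi,\Delta)$ does not depend on $\pi$. Consequently
\begin{equation}\label{eq:flat}
V_X(1+\Delta)+V_X(1-\Delta)=2 .
\end{equation}
Since $\hat\pi$ maximizes $J^\beta_{X'}(\cdot,\hat r)$, the regularized loss is at most
\[
J_{X'}(\pi',1+\Delta)+J_{X'}(\hat\pi,1-\Delta)-2 .
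\]
Apply Lemma~\ref{lem:conc}, with $X$ and $X'$ exchanged, to the fixed class $\{1\pm(r-f):f\in\F_j\}$. This class has values in $[0,2]$, and its covering number is at most $2\mathcal N_L(\F_j,\varepsilon)$. Hence $\E U^2\le2H(\F_j,\varepsilon)$. By \eqref{eq:flat}, the loss is at most
\[
4\varepsilon+2U\big(\sigma_{X'}(\pi')+\sigma_{X'}(\hat\pi)\big).
\]
The Cauchy--Schwarz inequality bounds its expectation by $4\varepsilon+4\sqrt{2H(\F_j,\varepsilon)/N}$.

\end{document}
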